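# When most apples are bad: Exact range-based network localization by a convex relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Soares and Gomes localize a sensor network by minimizing a convex underestimator of the Huber cost, and their simulations show that it withstands one malfunctioning node. We prove that it can withstand any fraction of such nodes below one.

The setting is a uniform Poisson network of sufficiently large logarithmic degree, surrounded by a strip of anchors one radio range wide. Nodes, anchors included, fail independently. The fault laws are unknown. They do not depend on location or direction, do not concentrate at the true range, and sometimes underestimate it. In addition, any fraction below one of the ranges between healthy nodes may be outliers, with random placement and signs and with adversarial sizes. If the other ranges are exact, then with high probability the relaxation with zero Huber radius returns the exact position of every healthy sensor. No symmetry between long and short outliers is needed.

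If the adversary also chooses the signs, the tolerable fraction of outliers is one half, which no estimator can improve. We also prove error bounds under noise and, when no node is faulty and the inliers are exact, linear convergence of a distributed method. On a cube, the number of anchors is of the smallest order possible for this relaxation.

**Index Terms.** Robust estimation, Huber function, convex relaxations, exact recovery, faulty nodes, random geometric graphs, distributed algorithms.

## I. Introduction

In cooperative localization a malfunctioning node reports wrong ranges to all its neighbors, and they pass their wrong positions on. Soares and Gomes [1] answered this threat with a convex cost that a network can minimize by exchanging positions between neighbors. Their analysis concerns optimization. It leaves open whether the minimizer is near the true configuration, and how many bad apples it takes to move it. We show that, in random networks enclosed by anchors, the minimizer can be exactly right even when almost all the data are wrong.

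### A. The problem

Nodes have true positions $x_i^\star\in\mathbb R^p$, with $p\ge2$ fixed. The positions of *anchors* are known, and those of *sensors* are to be estimated. The radio range is the unit of length. Write
$$\ell_{ij}=\|x_i^\star-x_j^\star\|,\qquad u_{ij}=(x_i^\star-x_j^\star)/\ell_{ij}.$$
There is an edge $i\sim j$ in $\mathcal E$ when $\ell_{ij}\le1$ and at least one end is a sensor. It carries a reported range $d_{ij}\in\mathbb R\cup\{+\infty\}$, where $+\infty$ stands for a missing measurement. In every candidate configuration $x$ the anchors stay at their true positions.

Some nodes are *faulty*, and all their ranges are corrupted. The others form the *healthy* set $\mathcal H$, and the ranges between them contain outliers too. The estimator is told neither which nodes are faulty nor which ranges are outliers. The goal is to find the healthy sensors.

### B. Related work

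The convex Huber cost appears in Yousefi *et al.* [3] and in Soares and Gomes [1], [2]. It is a robust version of the disk relaxation [4], which is related to second-order cone relaxations [5]. The guarantees in [1], [2] bound the gap between optimal values and the convergence of the solvers. They do not bound the position error.

Semidefinite relaxations have recovery guarantees for exact ranges, by So and Ye [6], and for small bounded errors on random geometric graphs, by Javanmard and Montanari [7]. The closest result with outliers is by Ekambaram *et al.* [8]. They prove exact recovery when every outlier is too long and the uncorrupted network cannot be contracted. Ranges that are too short are a different matter, because they pull the relaxed solution away from the truth.

Berger *et al.* [9] treat arbitrary errors in a distance matrix by combinatorial methods. Hand *et al.* [10] prove exact convex recovery from corrupted directions on Erdős–Rényi graphs. We know of no earlier exact recovery theorem for a convex range-based method with a majority of faulty nodes.

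In other problems, convex programs are known to survive a majority of outliers. Examples are error correction [11], rotation synchronization [12] and Huber regression [13]. Those results rely on symmetry of the errors or of the design. In regression, an intercept absorbs asymmetric errors [14]. Our cost has no intercept, and the tension held by the anchors takes its place.

Several of our tools are borrowed. Certifying a network of cables by a positive equilibrium stress goes back to Connelly [15]. Cancelling the density by degree normalization is the device of Coifman and Lafon [16]. Approximation by a rigid motion on each cell of a grid is standard in elasticity [17]. Restarting a smoothed gradient method at a sharp minimum follows Gilpin *et al.* [18].

### C. Contributions

The positive results hold with high probability in the model of Section II: a Poisson network enclosed by anchors, with independent faults whose laws do not depend on location or direction.

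1. We prove exact recovery of all healthy sensors, for exact inliers and zero Huber radius. The healthy nodes, and the correct ranges between them, may be arbitrarily small fixed fractions of the total. The mean degree need only be a large multiple of the logarithm of the network size (Section III-A).
2. For Gaussian noise mixed with an arbitrary, possibly asymmetric, outlier law, we bound the mean error. On a fixed region the bound tends to zero as the density grows (Section III-B).
3. Without faulty nodes or inlier noise, we show that a restarted distributed gradient method converges linearly to the true positions (Section IV).
4. We show that our threshold for fully adversarial ranges is optimal among all estimators, and that on a cube this relaxation needs as many anchors as we use, up to a constant. We also show that the original nonconvex cost can fail where its relaxation is exact (Section V).

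## II. Discrepancy measure and network model

Let $t_+=\max\{t,0\}$. The Huber function $h_R(t)$ equals $t^2$ for $|t|\le R$ and $2R|t|-R^2$ otherwise. Put
$$\phi_R(t)=\frac{h_R(t_+)}{2R}\quad(R>0),\qquad \phi_0(t)=t_+ .$$
The function $\phi_R$ is convex, nondecreasing and 1-Lipschitz, and
$$t_+-R/2\le\phi_R(t)\le t_+. \tag{1}$$
We study the minimizers of the convex function
$$f_R(x)=\sum_{i\sim j}w_{ij}\,\phi_R\big(\|x_i-x_j\|-d_{ij}\big). \tag{2}$$
For $w\equiv1$ and $R>0$ this is the underestimator of [1] divided by $R$. The weights serve only to handle nonuniform density.

The model has two parameters $\gamma,\epsilon\in(0,1/2]$.

**Assumption 1 (Network).** The region $\Omega$ is a finite union of unit cubes of the integer grid, of total volume $D^p$. The nodes form a Poisson process of intensity $\lambda\rho(\cdot)$, where $\gamma\le\rho\le1$. Nodes in $\Omega$ are sensors and the others are anchors. We set $n=\lambda D^p$ and assume $n\geq3$. The weights satisfy
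$$\big|w_{ij}\,\rho(x_i^\star)\rho(x_j^\star)-1\big|\le\epsilon. \tag{3}$$

Only anchors within distance one of $\Omega$ enter (2). For a cube of side $D$ there are $O(n/D)$ of them on average. For $\rho\equiv1$ we take $w\equiv1$.

Suppose instead that $\rho$ is unknown but changes by a factor of at most $1+\epsilon/10$ over one radio range. Then one can take $w_{ij}\propto1/(k_ik_j)$, where $k_i$ counts all nodes within range of $i$. Under (6) below, Chernoff's bound gives (3) with high probability.

**Assumption 2 (Faulty nodes).** All nodes have i.i.d. hidden states $\theta_i$, independent of the positions. The state determines whether a node is healthy, which happens with probability at least $\gamma$. Given the positions and states, different edges are independent.

On an edge with a faulty end, the law of $d_{ij}$ depends only on $\ell_{ij}$ and the unordered pair of states, and
$$\mathbb P\big(|d_{ij}-\ell_{ij}|\le t\big)\le \frac{t}{\gamma\,\ell_{ij}}\quad\text{for all }t>0. \tag{4}$$
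If the other end is healthy and $\ell_{ij}\ge1/2$, then also
$$\mathbb P\big(d_{ij}\le\ell_{ij}-\gamma\big)\ge\gamma. \tag{5}$$

Different states may fail in different ways. For suitable $\gamma$, conditions (4) and (5) cover both faults simulated in [1]: Gaussian noise of high power, and reporting one tenth of the true distance.

Let $\mathcal E_H$ be the set of edges with two healthy ends. We consider two models for these edges.

**Assumption 3 (Adversarial outliers).** Each edge of $\mathcal E_H$ independently receives one of four labels:

| Label | Probability | Constraint |
|---|---|---|
| good | $\pi_g$ | $\lvert d_{ij}-\ell_{ij}\rvert\le\sigma$ |
| short | $\pi_s$ | $d_{ij}\le\ell_{ij}$ |
| long | $\pi_l$ | $d_{ij}\ge\ell_{ij}$ |
| malicious | $\pi_m$ | none |

The probabilities may depend on $\ell_{ij}$ and the unordered pair of states, and they always satisfy $\pi_g-\pi_m\ge\kappa>0$. An adversary who sees everything then chooses the ranges, subject to these constraints.

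**Assumption 4 (Contaminated Gaussian noise).** On $\mathcal E_H$, the range $d_{ij}$ is drawn from $N(\ell_{ij},\sigma^2)$ with probability $\gamma$, where $\sigma>0$. Otherwise it is drawn from an arbitrary law depending only on $\ell_{ij}$ and the unordered pair of states.

In both models we allow a final worst-case step. An adversary may *overwrite* the ranges on any set of edges that has at most $\epsilon\lambda$ edges at each node.

## III. Exactness of the convex underestimator

Below, $C_0=\gamma^{-a}$, where $a$ is a sufficiently large number depending only on $p$. Set $\eta=\epsilon$ if all nodes are healthy with probability one, and $\eta=\sqrt\epsilon$ otherwise. Fix $R\geq0$. The standing condition is
$$\epsilon\ge C_0\sqrt{\frac{\log n}{\lambda}},\qquad\text{and } R\le\epsilon\ \text{ if faulty nodes can occur.} \tag{6}$$

### A. Adversarial outliers

**Theorem 5 (Exact recovery).** *Let Assumptions 1, 2 and 3 and condition (6) hold, and let $\kappa\ge C_0\eta$. With probability at least $1-1/n$, for all choices of the adversary and all $x$,*
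$$\frac1n\sum_{i\in\mathcal H}\|x_i-x_i^\star\|\le\frac{C_0D}{\kappa}\left(\sigma+R+\frac{f_R(x)-\min f_R}{n\lambda}\right). \tag{7}$$
*If $\sigma=R=0$, then on the same event every minimizer of $f_0$ places every healthy sensor exactly, and every faulty sensor within distance $C_0\sqrt\epsilon$ of its true position.*

For uniform density and $R=0$, the conditions can be met as soon as $\lambda\ge C_0^6\kappa^{-4}\log n$. Thus 99% of the nodes may be faulty, and 99% of the remaining ranges may be short or long outliers of adversarial size, at mean degree $O(\log n)$. Since $C_0$ is a power of $1/\gamma$, the healthy fraction may even tend to zero when $\lambda/\log n\to\infty$.

For uniform density without faulty nodes, the requirement is only
$$\pi_g-\pi_m\ge C_0^2\sqrt{\log n/\lambda}. \tag{8}$$
The probabilities of short and long outliers do not appear in it.

### B. Gaussian noise with arbitrary contamination

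**Theorem 6 (Consistency).** *Let Assumptions 1, 2 and 4 and condition (6) hold, with $R\le3\sigma$ and $C_0\eta\le1$. With probability at least $1-1/n$, for all choices of the adversary, every minimizer $\hat x$ of $f_R$ satisfies*
$$\frac1n\sum_{i\in\mathcal H}\|\hat x_i-x_i^\star\|\le C_0D\sigma\eta .$$

For uniform density without faulty nodes, the smallest admissible $\epsilon$ gives the bound $C_0^2D\sigma\sqrt{\log n/\lambda}$. On a fixed region this tends to zero as $\lambda\to\infty$, at every noise level, even if all outliers err in the same direction.

### C. A growth inequality

The reason for both theorems is the identity
$$t_+=\tau t+\big[(1-\tau)t_++\tau(-t)_+\big],\qquad 0\le\tau\le1.$$
The bracket is the two-sided loss that estimates a $\tau$-quantile. Summed over the edges, the term $\tau t$ gives $\tau$ times the total edge length, up to a constant. In a homogeneous network held at its boundary, the total length is almost stationary at the truth. So the one-sided cost acts as a quantile loss at every level $\tau$ at once. It suffices that the true distance be *some* quantile of the reported range.

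The next proposition makes this precise. A *displacement* $v$ assigns a vector to each node, and zero to each anchor. Define
$$e_{ij}(v)=\langle u_{ij},v_i-v_j\rangle,\qquad S(v)=\sum_{i\sim j\in\mathcal E_H}|e_{ij}(v)|.$$

**Proposition 7.** *There is a constant $C_1=\gamma^{-a_1}$, with $a_1$ depending only on $p$, for which the following holds. Assume Assumptions 1 and 2, condition (6) with $C_1$ in place of $C_0$, and $C_1\eta\le\kappa\le1$. Let $\beta\geq0$.*

*Suppose that the edges of $\mathcal E_H$ carry random 1-Lipschitz functions $\chi_{ij}$ with $\chi_{ij}(0)=0$. Given the positions and states, these are independent and have means $\bar\chi_{ij}$. Suppose that, before overwriting, for all real $t$,*
$$\phi_R(\ell_{ij}+t-d_{ij})-\phi_R(\ell_{ij}-d_{ij})\ge\chi_{ij}(t)-\beta, \tag{9}$$
$$\bar\chi_{ij}(t)\ge\tau_{ij}t+\tfrac\kappa2|t|-\beta, \tag{10}$$
*where $\tau_{ij}\in[0,1]$ depends only on $\ell_{ij}$ and the unordered pair of states.*

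*Then the following holds with probability at least $1-1/n$, for all choices of the adversary. The cost $f_R$ has a minimizer among the configurations that agree with $x^\star$ on $\mathcal H$. Every such minimizer $z$ satisfies $\max_i\|z_i-x^\star_i\|\le C_1\eta$, and for all $x$,*
$$f_R(x)-f_R(z)\ge\tfrac\kappa4S(x-x^\star)-C_1\beta n\lambda. \tag{11}$$

Appendix A proves the proposition, and Appendix B derives the theorems from it.

## IV. Distributed algorithm and convergence analysis

Algorithm 1 applies Nesterov's method to $f_R$ and halves the Huber radius at regular intervals. As in the synchronous method of [1], each sensor broadcasts one vector of $\mathbb R^p$ per round. Let
$$W=\sum_{i\sim j}w_{ij},\qquad L=2\max_i\sum_{j\sim i}w_{ij},\qquad \mu=\frac{\kappa\lambda}{C_0},\qquad T=\left\lceil\frac{5\sqrt{LW}}{\mu}\right\rceil.$$

**Algorithm 1 (Restarted synchronous method).** The input is any configuration $x$ and a bound $\Delta\ge\|x-x^\star\|$. Repeat the following stage.

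1. Set $R=\mu\Delta/(2W)$ and $x^0=x^{-1}=x$.
2. For $t=1,\dots,T$, each node broadcasts $\xi_i=x_i^{t-1}+\frac{t-2}{t+1}(x_i^{t-1}-x_i^{t-2})$, and each sensor sets
$$x_i^t=\xi_i-\frac1L\sum_{j\sim i}w_{ij}\min\big\{R,(\|\xi_i-\xi_j\|-d_{ij})_+\big\}\frac{\xi_i-\xi_j}{\|\xi_i-\xi_j\|}.$$
A term with $\xi_i=\xi_j$ is zero.
3. Replace $x$ by $x^T$ and $\Delta$ by $\Delta/2$.

**Theorem 8 (Linear convergence).** *In the setting of Theorem 5 with $R=0$, suppose that there are no faulty nodes, that $\sigma=0$, and that all ranges are nonnegative. With probability at least $1-1/n$, the bound $\|x-x^\star\|\le\Delta$ holds after every stage of Algorithm 1, and $T\le C_0^2\sqrt n/\kappa$.*

The proof is in Appendix B. For a square of side $D$ in the plane, with $\gamma,\kappa$ fixed and $\lambda\asymp\log n$, each halving takes $O(D\sqrt{\log n})$ rounds. For comparison, a message from the anchors needs order $D$ rounds to reach the center.

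## V. Limits of robustness

Let $k_{\max}$ be the maximum degree. Let
$$g_0(x)=\sum_{i\sim j}\big|\|x_i-x_j\|-d_{ij}\big|$$
be the nonconvex cost that $f_0$ underestimates.

**Proposition 9.** *Let $w\equiv1$.*

*(a) Let Assumptions 1 and 3 hold with $\rho\equiv1$, no faulty nodes, $\sigma=0$, and label probabilities that are the same on all edges. Let $\lambda\ge\log n$ and $D\to\infty$. There is $c=c(p)>0$ such that, if*
$$\pi_g-\pi_m\le c\sqrt{\pi_g\log D/\lambda},$$
*then against a suitable adversary every estimator is exact with probability tending to zero. The same is true if $\pi_g\le\pi_m$.*

*(b) Consider any network with $m$ anchors whose nodes form a set of diameter $\mathrm{diam}$. If $x^\star$ minimizes $f_0$, then*
$$m\,k_{\max}\,\mathrm{diam}\ge\sum\ell_{ij},$$
*where the sum is over the edges between two sensors with $d_{ij}<\ell_{ij}$.*

*(c) In any network with edge lengths at most one, let at least 90% of the edges report the range $10$ and let the others be exact. Then every global minimizer $x$ of $g_0$ satisfies $\sum_i\|x_i-x_i^\star\|\ge|\mathcal E|/k_{\max}$.*

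The proof is in Appendix C.

By (a), the threshold $\pi_g=\pi_m$ in Theorem 5 is optimal. Even the margin (8) has the optimal order, when $\pi_g$ is bounded below and $\log D\asymp\log n$.

For (b), take a cube of side $D$ with degrees of order $\lambda$, in which a random constant fraction of the ranges is too short. Then order $n/D$ anchors are necessary, which is the number that we use.

In (c), on such a network, the mean error of the nonconvex estimator is of the order of the radio range. If the outliers are placed at random and $\lambda/\log n$ is large enough, the relaxation is exact by Theorem 5.

## VI. Discussion and conclusions

In [1] the robustness of the convex Huber cost was attributed to its closeness to the nonconvex cost. Our results point to a different cause. The relaxation turns each range into a cable with bounded tension. Faults with no preferred place or direction create a nearly uniform tension, which the anchors carry. The good edges only have to balance its fluctuations. For this reason a small minority of good edges suffices, and the relaxation can succeed where the cost it approximates fails.

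The same mechanism explains the restrictions. The fault statistics must be homogeneous, also in the anchor strip, up to the malicious and overwritten edges. Faulty nodes may not collude. Condition (5) is used to keep faulty sensors near their true positions, and we do not know whether it can be dropped. We have not optimized the exponent in $C_0$, and we do not claim that the factor $D$ in Theorem 6 is necessary.

## Appendix A. Proof of Proposition 7

### A. Definitions

The letter $C$ denotes a power of $1/\gamma$ whose exponent depends only on $p$. It may change from line to line. The constant $C_1$ is chosen last, so $\epsilon\le\eta\le1/C_1$ is smaller than any given $1/C$. Put $\bar w_{ij}=1/(\rho(x_i^\star)\rho(x_j^\star))$. Then $1\le\bar w_{ij}\le C$, $w_{ij}\geq1/2$ and $|w_{ij}-\bar w_{ij}|\le C\epsilon$.

*Cells.* Divide the unit cubes of the grid into cells of side $1/\lceil2\sqrt p\,\rceil$. Two cells with a common face have a union of diameter at most one. Two cells, possibly equal, are *close* if their distance is at most one and at least one of them lies in $\Omega$. We write $i\in Q$ when $x_i^\star\in Q$, and $Q(i)$ for the cell of $i$.

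In every cell, mark $p+1$ small balls in the same relative positions. Choose them so that one point from each ball always spans a simplex of volume at least $1/C$.

A *rigid motion* is an affine map with skew-symmetric linear part. Subtracting one from $v$ does not change $e_{ij}(v)$. For an affine map $B$, put $\|B\|_Q=\max_{y\in Q}\|B(y)\|$. Up to a constant, this bounds $B$ and its derivative within any bounded distance of $Q$.

*Nominal forces.* On $\mathcal E_H$ let $t_{ij}=\tau_{ij}$. On the other edges let $t_{ij}=\phi_R'(\ell_{ij}-d_{ij})$, using the range before overwriting and the convention $\phi_0'(0)=0$. Put
$$G^\star_{ij}=\bar w_{ij}t_{ij}u_{ij}.$$
Let $\bar\tau(\ell)$ be the mean of $t_{ij}$, over states and ranges, on an edge of length $\ell$. Define the odd function
$$\Psi(\xi)=\bar\tau(\|\xi\|)\,\frac{\xi}{\|\xi\|}\,\mathbf 1\{\|\xi\|\le1\}.$$
Finally, for an edge with a faulty end and $s\ge0$, put
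$$\Gamma_{ij}(s)=2\min\{1,s/\ell_{ij}\}+\mathbf 1\{|d_{ij}-\ell_{ij}|\le R+s\}.$$

### B. Auxiliary lemmas

**Lemma 10 (Concentration).** *With probability at least $1-1/n$, all of the following hold.*

*(a) Each cell within distance two of $\Omega$ contains at most $2\lambda$ nodes. Each of its marked balls contains at least $\lambda/C$ healthy nodes.*

*(b) For each sensor $i$, $\|\sum_{j\sim i}G^\star_{ij}\|\le\epsilon\lambda$.*

*(c) For close cells $Q\ne Q'$ and all affine maps $B$,*
$$\Bigg|\sum_{\substack{i\in Q,\ j\in Q'\\ i\sim j}}\langle G^\star_{ij},B(x_i^\star)\rangle-\lambda^2\int_Q\int_{Q'}\langle\Psi(y-y'),B(y)\rangle\,dy'dy\Bigg|\le\epsilon\lambda^2\|B\|_Q .$$

*(d) For close cells $Q,Q'$ and all families of vectors $y=(y_i)$,*
$$\Big|\sum\bar w_{ij}(\chi_{ij}-\bar\chi_{ij})\big(e_{ij}(y)\big)\Big|\le\epsilon\lambda\sum_{i\in\mathcal H\cap(Q\cup Q')}\|y_i\|,$$
*where the left sum is over the edges of $\mathcal E_H$ joining $Q$ to $Q'$.*

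*(e) For each sensor $i$ and all $s\ge0$, the sum of $\Gamma_{ij}(s)$ over its edges with a faulty end is at most $C\lambda(\min\{s,1\}+\epsilon)$.*

*(f) Call an edge from a faulty sensor $i$ to a healthy node $j$ taut if $\ell_{ij}\ge1/2$ and $d_{ij}\le\ell_{ij}-\gamma$. For each faulty sensor,*
$$\sum_{\text{taut }i\sim j}(I-u_{ij}u_{ij}^\top)\succeq(\lambda/C)I.$$

*Parts (e) and (f) remain true after any admissible overwriting.*

*Proof.* We show that each statement, for one sensor, one cell or one pair of cells, fails with probability at most $Cn\,e^{-\epsilon^2\lambda/C}$. There are at most $Cn$ relevant cells and pairs, and at most $n$ sensors on average. A union bound, using Mecke's formula for the sensors, then suffices because $\epsilon^2\lambda\ge C_1^2\log n$.

Part (a) is Chernoff's bound.

For (b), (e) and (f), condition on the position and state of $i$. The sums are then compound Poisson, with rate at most $C\lambda$ and terms bounded by $C$. By Bernstein's inequality, each entry is within $\epsilon\lambda/p$ of its mean with the required probability. The means are as follows.

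- In (b), the weight $\bar w_{ij}$ cancels the density at $x_j^\star$. The remaining integrand is odd in $x_j^\star-x_i^\star$, so the mean is zero.
- In (e), condition (4) bounds the mean by $C\lambda(s+R)\int_{\|y\|\le1}\|y\|^{-1}dy\le C\lambda(s+\epsilon)$, since $p\geq2$. Apply this to the multiples $s$ of $\epsilon$ in $[0,2]$. Monotonicity covers the other $s\le1$, and (a) covers $s>1$.
- In (f), condition (5) shows that the mean dominates $\gamma^3\lambda\int_{1/2\le\|y\|\le1}(I-yy^\top/\|y\|^2)\,dy\succeq(\lambda/C)I$.

Overwriting changes the sums in (e) and (f) by at most $\epsilon\lambda$ in norm.

For (c), it is enough to treat a fixed basis of affine maps, with accuracy $\epsilon/C$. Condition on the numbers of nodes in $Q$ and $Q'$. With the required probability they are within a factor $1\pm\epsilon/C$ of their means. The weights cancel the densities, so the conditional mean of the sum is within $\epsilon\lambda^2/C$ of the integral term.

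Given also the positions and states, Hoeffding's inequality over the edges puts the sum within $\epsilon\lambda^2/C$ of its mean. That mean is a function of at most $4\lambda$ independent position–state pairs, each of which can change it by at most $C\lambda$. McDiarmid's inequality finishes (c).

For (d), condition on positions and states satisfying (a). Let $Z$ be the supremum of the left side over $\sum_i\|y_i\|\le1$. We use the contraction principle [20, Th. 4.12]. For independent signs $\varsigma_k$, 1-Lipschitz functions $\varphi_k$ vanishing at zero, a bounded set of vectors $t$, and convex increasing $F\geq0$, it states that
$$\mathbb E F\Big(\tfrac12\sup_t\Big|\sum_k\varsigma_k\varphi_k(t_k)\Big|\Big)\le\mathbb EF\Big(\sup_t\Big|\sum_k\varsigma_kt_k\Big|\Big).$$
Symmetrize, and apply this principle conditionally on the functions $\chi_{ij}$. For $s>0$ we obtain
$$\mathbb Ee^{sZ}\le\mathbb E\exp\Big(Cs\sup_y\Big|\sum\varsigma_{ij}e_{ij}(y)\Big|\Big)=\mathbb E\exp\Big(Cs\max_i\Big\|\sum_j\varsigma_{ij}u_{ij}\Big\|\Big)\le C\lambda e^{Cs^2\lambda}.$$
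Markov's inequality gives $\mathbb P(Z>\epsilon\lambda)\le C\lambda e^{-\epsilon^2\lambda/C}$. ∎

From now on we work on the event of Lemma 10, and all arguments are deterministic.

**Lemma 11 (Piecewise rigid approximation).** *For each displacement $v$ there are rigid motions $A_Q$, equal to zero for cells outside $\Omega$, such that*
$$\lambda\sum_{i\in\mathcal H}\|v_i-A_{Q(i)}(x_i^\star)\|+\lambda^2\sum_{Q,Q'\text{ close}}\|A_Q-A_{Q'}\|_Q\le CS(v). \tag{12}$$
*Moreover,*
$$\sum_{i\in\mathcal H}\|v_i\|\le\frac{CD}\lambda S(v),\qquad\Big(\sum_{i\in\mathcal H}\|v_i\|^2\Big)^{1/2}\le\frac C\lambda S(v). \tag{13}$$

*Proof.* Let $U=Q\cup Q'$, where $Q\subset\Omega$ and $Q'$ shares a face with $Q$. Let $S_U$ be the sum of $|e_{ij}(v)|$ over all pairs of healthy nodes in $U$. Each such pair is an edge or a pair of anchors, so $\sum_US_U\le CS(v)$.

Pick healthy nodes $j_0,\dots,j_p$ independently and uniformly from the marked balls of $Q$. Let $M$ be the linear part of the affine map that interpolates $v$ at these nodes. Then
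$$(x^\star_{j_r}-x^\star_{j_s})^\top M(x^\star_{j_r}-x^\star_{j_s})=\ell_{j_rj_s}e_{j_rj_s}(v).$$
By polarization, the symmetric part of $M$ has norm at most $CX$, where $X=\sum_{r<s}|e_{j_rj_s}(v)|$. Dropping that part gives a rigid motion $A_U$ whose residuals $y_i=v_i-A_U(x_i^\star)$ satisfy $\|y_{j_r}\|\le CX$ for all $r$.

For any other healthy node $i\in U$,
$$\langle y_i,x_i^\star-x^\star_{j_r}\rangle=\ell_{ij_r}e_{ij_r}(v)+\langle y_{j_r},x_i^\star-x^\star_{j_r}\rangle.$$
Subtracting the equation for $r=0$ bounds $\langle y_i,x^\star_{j_r}-x^\star_{j_0}\rangle$ for every $r$. Hence $\|y_i\|\le C\sum_r|e_{ij_r}(v)|+CX$. Sum over $i$ and average over the random nodes, using Lemma 10(a). For some choice of these nodes,
$$\sum_{i\in\mathcal H\cap U}\|v_i-A_U(x_i^\star)\|\le CS_U/\lambda. \tag{14}$$

Now let $A_Q$ minimize $\sum_{i\in\mathcal H\cap Q}\|v_i-A(x_i^\star)\|$ over rigid motions $A$. Outside $\Omega$ we take the minimizer $A_Q=0$. Then (14) bounds the first term of (12).

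Averaging over simplices in the same way gives $\lambda\|B\|_Q\le C\sum_{i\in\mathcal H\cap Q}\|B(x_i^\star)\|$ for every affine $B$. Apply this to $A_Q-A_U$ on $Q$ and to $A_{Q'}-A_U$ on $Q'$. With (14) we get $\lambda^2\|A_Q-A_{Q'}\|_Q\le CS_U$. Any two close cells are joined through common faces by a chain of boundedly many cells. This proves (12).

Let $\tilde v$ be the vector field equal to $A_Q$ on each cell $Q$. It has compact support. Its symmetric gradient is a measure carried by the faces, of total mass at most $CS(v)/\lambda^2$ by (12).

The Sobolev inequality for fields of bounded deformation [21] bounds the $L^q$ norm of a compactly supported field by a constant times this mass, where $q=p/(p-1)$. Therefore
$$\Big(\sum_Q\|A_Q\|_Q^q\Big)^{1/q}\le CS(v)/\lambda^2.$$
There are at most $CD^p$ cells in $\Omega$, so Hölder's inequality gives $\sum_Q\|A_Q\|_Q\le CDS(v)/\lambda^2$. Since $q\le2$, we also have $(\sum_Q\|A_Q\|_Q^2)^{1/2}\le CS(v)/\lambda^2$. Each cell has at most $2\lambda$ nodes, so these bounds and (12) give (13). ∎

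**Lemma 12 (Faulty sensors stay close).** *The cost $f_R$ has a minimizer among the configurations that agree with $x^\star$ on $\mathcal H$. Every such minimizer $z$ satisfies $\max_i\|z_i-x_i^\star\|\le C\eta$. There are also vectors $G_{ij}=-G_{ji}$ with the following properties.*

*(i) On $\mathcal E_H$, $G_{ij}=G^\star_{ij}$. On the other edges, $G_{ij}$ is a subgradient at $z_i-z_j$ of*
$$F_{ij}(\xi)=w_{ij}\phi_R(\|\xi\|-d_{ij}).$$

*(ii) At each faulty sensor, $\sum_jG_{ij}=0$.*

*(iii) At each sensor, $\sum_j\|G_{ij}-G_{ij}^\star\|\le C\eta\lambda$.*

*Proof.* There is nothing to prove without faulty nodes, so let $\eta=\sqrt\epsilon$ and $R\le\epsilon$. Each faulty sensor has a taut edge. The restricted cost is therefore coercive, and $z$ exists. Its optimality conditions give (i) and (ii). Put $\delta_i=z_i-x_i^\star$.

On edges with a faulty end, let $G^0_{ij}=w_{ij}\phi'_R(\ell_{ij}-d_{ij})u_{ij}$, using the final ranges. This is a subgradient of $F_{ij}$ at $\xi_{ij}^\star=x_i^\star-x_j^\star$. By (3) and the bound on overwriting, at each sensor
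$$\sum_j\|G^0_{ij}-G^\star_{ij}\|\le C\epsilon\lambda. \tag{15}$$
Any subgradient $G'$ of $F_{ij}$, at a point within distance $s$ of $\xi^\star_{ij}$, satisfies
$$\|G'-G^0_{ij}\|\le w_{ij}\Gamma_{ij}(s). \tag{16}$$
Indeed, this is trivial if $s\ge\ell_{ij}$. Otherwise the unit direction changes by at most $2s/\ell_{ij}$. The slope of $\phi_R$ changes by at most one, and only if $|d_{ij}-\ell_{ij}|\le R+s$.

*Step 1: healthy neighbors exert a restoring force.* Put $H(\delta)=\|\delta\|\min\{\|\delta\|,1\}$. We claim that each faulty sensor $i$ satisfies
$$\sum_{j\sim i,\ j\in\mathcal H}\langle G_{ij}-G^0_{ij},\delta_i\rangle\ge\lambda H(\delta_i)/C. \tag{17}$$
Every term is nonnegative, because subdifferentials are monotone.

Suppose first that $\|\delta_i\|\le\gamma/2$. On a taut edge, $G^0_{ij}=w_{ij}u_{ij}$ and $G_{ij}=w_{ij}\xi/\|\xi\|$, where $\xi=\xi^\star_{ij}+\delta_i$. If $\vartheta$ is the angle between $\xi$ and $u_{ij}$, then
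$$\Big\langle\frac{\xi}{\|\xi\|}-u_{ij},\delta_i\Big\rangle=(\|\xi\|+\ell_{ij})(1-\cos\vartheta)\ge\tfrac14\|\xi\|^2\sin^2\vartheta=\tfrac14\,\delta_i^\top(I-u_{ij}u_{ij}^\top)\delta_i.$$
So Lemma 10(f) gives (17). For larger $\delta_i$, apply this bound at the point of norm $\gamma/2$ on the ray through $\delta_i$, and use monotonicity along the ray.

By (15) and Lemma 10(b), $\|\sum_jG^0_{ij}\|\le C\epsilon\lambda$. Combining this with (ii) and (17), we obtain
$$\frac\lambda CH(\delta_i)+\sum_{j\sim i,\ j\notin\mathcal H}\langle G_{ij}-G^0_{ij},\delta_i\rangle\le C\epsilon\lambda\|\delta_i\|. \tag{18}$$

*Step 2: local averages are small.* Fix a point $y$, and let $\omega_i=e^{-\alpha\|x_i^\star-y\|}$ with $0<\alpha\le1$. Multiply (18) by $\omega_i$ and sum over the faulty sensors.

Consider an edge with two faulty ends, named so that $\|\delta_i\|\ge\|\delta_j\|$. Its contribution to the left side is
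$$\omega_j\langle G_{ij}-G^0_{ij},\delta_i-\delta_j\rangle+(\omega_i-\omega_j)\langle G_{ij}-G^0_{ij},\delta_i\rangle\ge-C\alpha\,\omega_i\,\Gamma_{ij}(2\|\delta_i\|)\,\|\delta_i\|.$$
Here we used monotonicity, (16), and $|\omega_i-\omega_j|\le2\alpha\omega_i$. Lemma 10(e) now gives
$$\sum_i\omega_iH(\delta_i)\le C\alpha\sum_i\omega_iH(\delta_i)+C\epsilon\sum_i\omega_i\|\delta_i\|.$$
Choose $\alpha=1/(2C)$. Then $\sum_i\omega_iH(\delta_i)\le\frac s2\sum_i\omega_i\|\delta_i\|$, where $s=4C\epsilon\le1$.

Since $\|\delta\|\le s+H(\delta)/s$, it follows that $\sum_i\omega_i\|\delta_i\|\le2s\sum_i\omega_i$. By Lemma 10(a), $\sum_i\omega_i\le C\lambda$. Taking $y=x_i^\star$, we conclude that every sensor satisfies
$$\sum_{j\sim i}\|\delta_j\|\le C\epsilon\lambda. \tag{19}$$

*Step 3: each displacement is small.* In (18), let $G'$ be a subgradient of $F_{ij}$ at $\xi^\star_{ij}-\delta_j$. Monotonicity and (16) give
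$$\langle G_{ij}-G^0_{ij},\delta_i\rangle\ge\langle G'-G^0_{ij},\delta_i\rangle\ge-C\,\Gamma_{ij}(\|\delta_j\|)\,\|\delta_i\|.$$
By (19), at most $C\sqrt\epsilon\,\lambda$ neighbors of $i$ have $\|\delta_j\|>\sqrt\epsilon$. For these use $\Gamma_{ij}\le3$, and for the others use Lemma 10(e). This gives $\sum_j\Gamma_{ij}(\|\delta_j\|)\le C\sqrt\epsilon\,\lambda$.

Thus (18) yields $\min\{\|\delta_i\|,1\}\le C\sqrt\epsilon<1$, which is the claimed bound on $z$. Property (iii) follows from (15), (16) and Lemma 10(e). ∎

**Lemma 13 (The forces do little work).** *For every displacement $v$,*
$$\Big|\sum_{i\sim j}\langle G_{ij},v_i-v_j\rangle\Big|\le C\eta S(v).$$

The right side involves only healthy nodes, and its constant does not depend on the size of $\Omega$.

*Proof.* The sum equals $\sum_i\langle P_i,v_i\rangle$, taken over the sensors, where $P_i=\sum_jG_{ij}$. At faulty sensors $P_i=0$. At healthy sensors $\|P_i\|\le C\eta\lambda$, by Lemmas 10(b) and 12(iii).

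Replace each $v_i$ by $A_{Q(i)}(z_i)$, which also vanishes on the anchors. By (12), this changes the sum by at most $C\eta S(v)$.

The vector $G_{ij}$ is parallel to $z_i-z_j$ unless $z_i=z_j$. So it is orthogonal to $A(z_i)-A(z_j)$ for every rigid motion $A$. The new sum therefore equals
$$\frac12\sum_{Q\ne Q'\text{ close}}\ \sum_{\substack{i\in Q,\ j\in Q'\\ i\sim j}}\big\langle G_{ij},(A_Q-A_{Q'})(z_i)\big\rangle,$$
where the pairs of cells are ordered.

In each inner sum, replace $z_i$ by $x_i^\star$ and $G_{ij}$ by $G^\star_{ij}$, and then replace the sum by the integral in Lemma 10(c). By Lemmas 10 and 12, the error is at most $C\eta\lambda^2\|A_Q-A_{Q'}\|_Q$. By (12), these errors add up to at most $C\eta S(v)$.

Since $\Psi(y-y')$ is parallel to $y-y'$, the integrals add up to
$$\frac{\lambda^2}2\iint\langle\Psi(y-y'),\tilde v(y)-\tilde v(y')\rangle\,dy'dy=\lambda^2\Big\langle\int\Psi,\int\tilde v\Big\rangle=0.$$
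Here $\tilde v$ is the field from the proof of Lemma 11, and both equalities use that $\Psi$ is odd. ∎

### C. Proof of the proposition

Let $v=x-z$, so that $S(v)=S(x-x^\star)$. Write $e_{ij}=e_{ij}(v)$.

On $\mathcal E_H$ we have $\|x_i-x_j\|\ge\ell_{ij}+e_{ij}$. Pass from $z$ to $x$. By (9), the unweighted cost of an edge of $\mathcal E_H$ that was not overwritten rises by at least $\chi_{ij}(e_{ij})-\beta$. On the set $\mathcal O\subset\mathcal E_H$ of overwritten edges, it rises by at least $-|e_{ij}|\ge\chi_{ij}(e_{ij})-2|e_{ij}|$. The total increase on $\mathcal E_H$ is thus at least
$$\sum_{\mathcal E_H}\bar w_{ij}\chi_{ij}(e_{ij})-C\epsilon S(v)-C\sum_{\mathcal O}|e_{ij}|-C\beta n\lambda.$$

For close cells $Q,Q'$, put $y_i=v_i-A_Q(x_i^\star)$ for $i\in\mathcal H\cap(Q\cup Q')$, and let $Y_{QQ'}=\sum_i\|y_i\|$. On the edges joining these cells, $e_{ij}=e_{ij}(y)$. By (12),
$$\lambda\sum_{Q,Q'\text{ close}}Y_{QQ'}\le CS(v).$$
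Each node meets at most $\epsilon\lambda$ overwritten edges. So those joining $Q$ to $Q'$ contribute at most $\epsilon\lambda Y_{QQ'}$ to $\sum_{\mathcal O}|e_{ij}|$. By Lemma 10(d), replacing $\chi_{ij}$ by $\bar\chi_{ij}$ between these cells also costs at most $\epsilon\lambda Y_{QQ'}$.

Using (10) and $\bar w_{ij}\geq1$, the increase on $\mathcal E_H$ is therefore at least
$$\sum_{\mathcal E_H}\langle G_{ij},v_i-v_j\rangle+\big(\tfrac\kappa2-C\epsilon\big)S(v)-C\beta n\lambda.$$
On every other edge the increase is at least $\langle G_{ij},v_i-v_j\rangle$, by Lemma 12(i). Adding these bounds and applying Lemma 13,
$$f_R(x)-f_R(z)\ge\big(\tfrac\kappa2-C\eta\big)S(v)-C\beta n\lambda.$$
Since $\kappa\ge C_1\eta$, this proves (11) when $C_1$ is large enough. The statements about $z$ are in Lemma 12. ∎

## Appendix B. Proofs of Theorems 5, 6 and 8

On the event used in Appendix A, inequalities (11) and (13) and Lemma 10(f) show that $f_R$ is coercive. So its minimum is attained. We take $C_0$ sufficiently large compared with $C_1$.

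*Proof of Theorem 5.* On good, short, long and malicious edges, respectively, let $\chi_{ij}(t)$ be
$$t_+,\qquad t,\qquad 0,\qquad \min\{t,0\}.$$
In each case, every range allowed by the label satisfies
$$(\ell_{ij}+t-d_{ij})_+-(\ell_{ij}-d_{ij})_+\ge\chi_{ij}(t)-\sigma.$$
By (1), condition (9) holds with $\beta=\sigma+R$. Averaging over the label gives
$$\bar\chi_{ij}(t)=\Big(\pi_s+\frac{\pi_g+\pi_m}2\Big)t+\frac{\pi_g-\pi_m}2|t|,$$
so (10) holds too.

Now (11), (13) and $f_R(z)\ge\min f_R$ give (7). If $\sigma=R=0$, every minimizer agrees with $x^\star$ on $\mathcal H$. It is then one of the configurations $z$ of Proposition 7, which bounds the error of the faulty sensors. ∎

*Proof of Theorem 6.* Let $\chi_{ij}(t)$ be the left side of (9). Its mean is convex, nondecreasing and 1-Lipschitz. Let $\tau_{ij}$ be the right derivative of that mean at zero.

For $\nu\sim N(0,\sigma^2)$, the second derivative of $t\mapsto\mathbb E\phi_R(t-\nu)$ is the average of the density of $\nu$ over $[t-R,t]$. For $R=0$ it is the density at $t$. When $|t|\le\sigma$ and $R\le3\sigma$, it is at least $c/\sigma$ for an absolute constant $c>0$. The contaminating law contributes a convex function. Hence $\bar\chi_{ij}$ is $(c\gamma/\sigma)$-strongly convex on $[-\sigma,\sigma]$.

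Take $\kappa=C_1\eta$ and $t_0=\kappa\sigma/(2c\gamma)$. Since $C_0\eta\le1$, we have $\kappa\le1$ and $t_0\le\sigma$. The function $\bar\chi_{ij}(t)-\tau_{ij}t$ is nonnegative, and it grows in $|t|$ with slope at least $\kappa/2$ when $|t|\ge t_0$. So (10) holds with $\beta=\kappa t_0/2\le C\kappa^2\sigma$.

At a minimizer, (11) gives $S(\hat x-x^\star)\le CC_1\kappa\sigma n\lambda$. The first bound in (13) finishes the proof. ∎

*Proof of Theorem 8.* Apply (11) with $R=\beta=0$ and $z=x^\star$. With the second bound in (13), it gives
$$f_0(x)-f_0(x^\star)\ge\mu\|x-x^\star\|\quad\text{for all }x.$$
By (1), $f_0-WR/2\le f_R\le f_0$. For the radius $R=\mu\Delta/(2W)$ of a stage, it follows that
$$\mu\|x-x^\star\|\le f_R(x)-\min f_R+\mu\Delta/4. \tag{20}$$
A minimizer of $f_R$ thus lies within $\Delta/4$ of $x^\star$, and so within $5\Delta/4$ of $x^0$.

For $d\ge0$, the function $\xi\mapsto\phi_R(\|\xi\|-d)$ is the Moreau envelope, with parameter $R$, of the distance to the ball of radius $d$. Therefore $\nabla f_R$ is $(L/R)$-Lipschitz. Step 2 of the algorithm is Nesterov's method with step size $R/L$. Its standard guarantee ([19]; see also [1, Sec. V-A]) gives
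$$f_R(x^T)-\min f_R\le\frac{2(L/R)(5\Delta/4)^2}{(T+1)^2}\le\frac{\mu\Delta}4.$$
By (20), $\|x^T-x^\star\|\le\Delta/2$. Finally, Lemma 10(a) gives $L\le C\lambda$ and $W\le Cn\lambda$, which bounds $T$. ∎

## Appendix C. Proof of Proposition 9

*(a)* Choose $N\ge(D/3)^p$ unit cubes of $\Omega$ at mutual distance at least two. With probability tending to one, each contains a sensor. Pick one sensor uniformly at random in each.

Cut each chosen cube into an even number of equal parallel slabs. Let $\iota$ be the involution that exchanges the slabs in consecutive pairs by translation. It preserves volume.

At a picked sensor $i$, the adversary makes each malicious edge report the distance from $\iota(x_i^\star)$ to its other end. If $\pi_m>\pi_g$, it does so only with probability $\pi_g/\pi_m$, so we may assume $\pi_m\le\pi_g$. All remaining malicious edges and all short edges report $0$, and long edges report $+\infty$.

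Reveal to the estimator the unordered pairs $\{x_i^\star,\iota(x_i^\star)\}$ and all other positions. What remains unknown is $N$ independent fair bits. If the slabs are thin enough, then with probability tending to one the two points of each pair have the same neighbors, and at most $C\lambda$ of them. This event depends only on the revealed information.

The estimator then faces $N$ independent binary tests. In a test, each edge supports the true point with probability $\pi_g$, supports the false point with probability $\pi_m$, and is otherwise uninformative. The Bhattacharyya coefficient of one edge is
$$1-(\sqrt{\pi_g}-\sqrt{\pi_m})^2\ge1-c^2\log D/\lambda.$$
The Bayes error of a test is at least a quarter of the square of its Bhattacharyya coefficient. For small $c$, it is therefore at least
$$\tfrac14\big(1-c^2\log D/\lambda\big)^{2C\lambda}\ge\frac1{4D}.$$
All tests succeed with probability at most $e^{-N/(4D)}$, which tends to zero because $p\ge2$.

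*(b)* Contract all sensors towards one node by the factor $1-t$, where $t>0$ is small. The cost of each edge in the stated sum falls by $t\ell_{ij}$. No other edge between two sensors becomes more costly. There are at most $mk_{\max}$ edges at anchors, and the cost of each rises by at most $t\,\mathrm{diam}$. Minimality of $x^\star$ gives the inequality.

*(c)* Shift each sensor by $\pm4$ along the first axis, with independent fair signs. No edge becomes shorter, and none becomes longer than $9$. The expected growth of each edge lies between $2$ and $4$. The expected change of $g_0$ is thus at most
$$(-2\cdot0.9+4\cdot0.1)\,|\mathcal E|<-|\mathcal E|.$$
Hence $\min g_0\le g_0(x^\star)-|\mathcal E|$. On the other hand, $g_0(x)\ge g_0(x^\star)-k_{\max}\sum_i\|x_i-x_i^\star\|$ for every $x$. ∎
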